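# An elementary analysis of the enumerative method for hinge fitting in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Queiroz, Humes and Júdice (Comput. Oper. Res. 31 (2004) 101) on the least-squares fitting of $n$ points in $\mathbb{R}^m$ by a hinge function. Their enumerative method finds a global optimum. With mirror-image partitions identified, it visits at most $2\sum_{i=0}^{m}\binom{n-1}{i}-1$ nodes. For fixed $m$ its cost, apart from user-supplied rules and heuristics, is polynomial in $n$. The original proof invokes Schläfli's theorem, the Frank–Wolfe theorem and the polynomial solvability of convex quadratic programming. These are replaced here by two lemmas, each proved by moving along a line segment.

**Scope and purpose**

Hinge fitting is a nonconvex regression problem that can be solved exactly when the dimension is small. The aim of this work is to justify the known exact method using only linear algebra and convexity. No new algorithm is proposed.

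*MSC:* 62J02; 90C33; 90C27

*Keywords:* Hinge functions; Branch-and-bound; Separable partitions

## 1. Introduction

A hinge function is the maximum of two affine functions. Fitting one hinge to a sample is the basic step of Breiman's hinging hyperplanes model [1]. The fitting error is not convex, and the iterations studied in [1,2] are local methods.

A global method has been proposed by Queiroz, Humes and Júdice [3]. It is a branch-and-bound scheme over the partitions of the sample induced by hyperplanes. Their main result [3, Proposition 7] states that the method is correct, that it is polynomial in $n$ for fixed $m$, and that its tree has at most $2v_m(n)-1$ nodes, where

$$v_m(n)=\sum_{i=0}^{m}\binom{n-1}{i}$$

and a partition is identified with its mirror image. The proof delegates the work to three theorems:

(1) the Frank–Wolfe theorem [4], for the existence of optimal solutions;

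(2) Schläfli's count of separable partitions [5–7], for the number of leaves;

(3) the theorem of Kozlov, Tarasov and Khachiyan [8], based on the ellipsoid method, for the cost of a node.

Later exact methods for related problems also combine a count of partitions with a convex solver. See [9] for ReLU networks and [10] for a recent branch-and-bound method for trimmed regression.

The count itself has three standard proofs. The classical one, used recently in [11], matches the regions split by a new hyperplane with the regions of an arrangement of lower dimension, and solves the resulting recurrence in two variables. The second reduces to general position, assigns to each region its lowest vertex, and treats the remaining regions by induction on the dimension [12]. The third bounds the number of regions by the number of shattered sets, and then uses a separate geometric lemma to determine which sets can be shattered [13,14].

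In this paper the tree is bounded directly. Each node receives a positive integer weight, and the weight of a node is at least the sum of the weights of its children (Lemma 2). Hence the number of leaves is at most the weight of the root, which is bounded by inspection. The argument needs no recurrence, no change of dimension, no general position and no shattering. A second lemma (Lemma 5) reduces the subproblems to linear systems of bounded order, and takes the place of both (1) and (3).

The closest earlier argument is Pajor's count of shattered sets [15], in the form for trees given by Mendelson and Vershynin [16, Proposition 10]. The bookkeeping in Lemma 2 is theirs. The difference is that a set $B$ is certified here by one point rather than by $2^{|B|}$ points, and linear independence is maintained along the way, so the separate geometric stage disappears. For open convex sets the two families of sets in fact coincide (compare [14, Section 8]), but this need not be proved. Counting regions through intersections of hyperplanes is also an old idea [17]. Lemma 5 is the folklore active-set principle, used for nonnegative least squares in [18]; linear programs are treated by similar enumeration in [11].

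Section 2 introduces the problem and the weight. The subproblems are solved in Section 3, and the main theorem is proved in Section 4. Section 5 contains closing comments. None of the proofs relies on a cited result.

## 2. The Hinge Fitting problem

Let $(a_i,b_i)\in\mathbb{R}^{m-1}\times\mathbb{R}$, $i=1,\dots,n$, be arbitrary data, possibly with repetitions. Let $A$ be the matrix with rows $A_i=(a_i^t,1)$, and let $A_I$ consist of the rows indexed by $I$. The problem is

$$(\mathrm{HF})\qquad \min_{x,y\in\mathbb{R}^m}\ F(x,y)=\sum_{i=1}^n\big(\max\{A_ix,A_iy\}-b_i\big)^2 .$$

### 2.1. Separable subpartitions and cuts

The sign of $A_i(x-y)$ decides which piece of the hinge is used at $a_i$. For disjoint index sets $I$ and $J$, put

$$C_{IJ}=\{z\in\mathbb{R}^m\mid A_Iz>0,\ A_Jz<0\},\qquad K=\{1,\dots,n\}\setminus(I\cup J).$$

The pair $(I,J)$ is a *separable subpartition* if $C_{IJ}\neq\emptyset$, and a *separable partition* if moreover $K=\emptyset$. Allowing $A_Iz\geq0$, as in [3], gives the same pairs, since the last coordinate of $z$ can be slightly increased. The closure of a nonempty $C_{IJ}$ is $\overline{C_{IJ}}=\{z\mid A_Iz\geq0,\ A_Jz\leq0\}$.

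**Definition 1.** An index $k$ *cuts* a nonempty open convex set $C$ if both

$$C^+=\{z\in C\mid A_kz>0\}\quad\text{and}\quad C^-=\{z\in C\mid A_kz<0\}$$

are nonempty. A *cutting tree* is a binary tree of nonempty open convex sets in which each internal node $C$ has children $C^+$ and $C^-$, for some index that cuts $C$.

A cutting tree is finite, because no index can cut twice along a path. A nonzero linear form takes both signs near each of its zeros. Therefore, if $k$ does not cut $C$, then $A_kz$ has a constant nonzero sign on $C$. For the same reason, if $k$ cuts $C$, then $\overline C=\overline{C^+}\cup\overline{C^-}$. Consequently,

$$\text{the closures of the leaves of a cutting tree cover the closure of its root.}\tag{1}$$

### 2.2. The weight of a node

Call $B\subseteq\{1,\dots,n\}$ *independent* if the rows of $A_B$ are linearly independent, and let $L_B=\{z\mid A_Bz=0\}$. The *weight* of a convex set $C$ is $w(C)=|\mathcal B(C)|$, where

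$$\mathcal B(C)=\{B\text{ independent}\mid L_B\cap C\neq\emptyset\}.$$

Every nonempty $C$ has $w(C)\geq1$, since $\emptyset\in\mathcal B(C)$.

**Lemma 2.** *If $k$ cuts $C$, then $w(C)\geq w(C^+)+w(C^-)$.*

**Proof.** The families $\mathcal B^\pm=\mathcal B(C^\pm)$ are contained in $\mathcal B(C)$. Let $B$ belong to both, and take $z^\pm\in L_B\cap C^\pm$. Since $A_Bz^+=0$ and $A_kz^+>0$, the index $k$ is not in $B$ and $B\cup\{k\}$ is independent. The segment $[z^-,z^+]$ lies in $L_B\cap C$ and contains a point with $A_kz=0$. So $B\cup\{k\}\in\mathcal B(C)$. This set is in neither $\mathcal B^+$ nor $\mathcal B^-$, because $A_kz\neq0$ on $C^\pm$. Distinct sets $B$ give distinct sets $B\cup\{k\}$, and hence

$$w(C)\geq|\mathcal B^+\cup\mathcal B^-|+|\mathcal B^+\cap\mathcal B^-|=w(C^+)+w(C^-).\qquad\square$$

**Corollary 3.** *A cutting tree with root $H=\{z\mid A_1z>0\}$ has at most $v_{m-1}(n)$ leaves, and so at most $2v_{m-1}(n)-1$ nodes.*

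**Proof.** By Lemma 2 there are at most $w(H)$ leaves. If $B\in\mathcal B(H)$, then $1\notin B$, and $|B|\leq m-1$ because $L_B\neq\{0\}$. Exactly $v_{m-1}(n)$ sets satisfy these two conditions. □

The special form of the rows $A_i$ was not used in (1), Lemma 2 or Corollary 3. These hold for any $n$ nonzero linear forms on $\mathbb{R}^m$.

### 2.3. The case of equality

This subsection is not needed for the main theorem. It shows that the weight also yields the whole of Schläfli's theorem, quoted as Theorem 3 in [3].

**Theorem 4** (Schläfli [5]). *With $(P,Q)$ and $(Q,P)$ identified, $n$ points in $\mathbb{R}^d$ have at most $v_d(n)$ separable partitions. Equality holds if any $d+1$ or fewer of the points are affinely independent.*

**Proof.** Put $m=d+1$, and cut $H$ until no further cut is possible. The leaves are then the nonempty cones $C_{PQ}$, where $(P,Q)$ is a partition with $1\in P$. Corollary 3 gives the bound.

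Now assume that any $m$ or fewer rows are independent. For $1\notin B$ and $|B|\leq d$ the system $A_Bz=0$, $A_1z=1$ is solvable, so $w(H)=v_d(n)$. Each leaf has weight $1$, since no form vanishes anywhere on it. It remains to check that the proof of Lemma 2 counts every $B'\in\mathcal B(C)$, for each internal node $C$.

Take $z\in L_{B'}\cap C$. If $A_kz\neq0$, then $B'\in\mathcal B^+\cup\mathcal B^-$. Otherwise $B'\cup\{k\}$ is independent, since fewer than $m$ rows vanish at $z\neq0$. With $B=B'\setminus\{k\}$, the form $A_k$ then takes both signs on $L_B$ near $z$. Thus $B\in\mathcal B^+\cap\mathcal B^-$, and $B'$ is either $B$ or $B\cup\{k\}$. □

## 3. The subproblems in fixed dimension

Consider the minimization of $f(u)=\|Mu-c\|^2$ over $X=\{u\in\mathbb{R}^d\mid Gu\geq h\}$. For each set $B$ of linearly independent rows of $G$, including the empty set, choose any minimizer $u_B$ of $f$ on the affine space $\{u\mid G_Bu=h_B\}$. This is an ordinary least-squares problem. A minimizer exists by orthogonal projection, and is found from the linear system

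$$M^tMu+G_B^t\lambda=M^tc,\qquad G_Bu=h_B,\tag{2}$$

which has order at most $2d$. In what follows, an *operation* is an arithmetic operation or a comparison.

**Lemma 5.** *If $X\neq\emptyset$, then some $u_B$ minimizes $f$ over $X$. Hence, for fixed $d$, one can find a minimizer or detect that $X=\emptyset$ with a number of operations polynomial in the numbers of rows of $M$ and $G$.*

**Proof.** Let $u\in X$. Among the points of $X$ with value at most $f(u)$, choose $u'$ with the most tight constraints. Let $B$ be a maximal independent set of its tight rows. On the segment $[u',u_B]$ all these constraints stay tight, and $f\leq f(u')$ by convexity. If $u_B\notin X$, the last point of the segment in $X$ has an additional tight constraint, a contradiction. So $u_B\in X$ and $f(u_B)\leq f(u)$.

It therefore suffices to solve (2) for every $B$ and keep the best feasible $u_B$. There are polynomially many sets $B$, since $|B|\leq d$. □

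The lower bound used in [3] for a separable subpartition $(I,J)$ is the optimal value of

$$(\mathrm{LB}_{IJ})\qquad
\begin{array}{ll}
\min & \sigma^t\sigma\\
\text{s.t.} & r=\sigma-Ax+b\geq0,\quad r_I=0,\\
& s=\sigma-Ay+b\geq0,\quad s_J=0.
\end{array}$$

For given $(x,y)$, a feasible $\sigma$ exists exactly when $x-y\in\overline{C_{IJ}}$, and the best one is

$$\sigma_i=\begin{cases}\max\{A_ix-b_i,\ A_iy-b_i\}, & i\in I\cup J,\\ \max\{A_ix-b_i,\ A_iy-b_i,\ 0\}, & i\in K.\end{cases}\tag{3}$$

This $\sigma$ satisfies $\sigma^t\sigma\leq F(x,y)$, so

$$\text{Optimal value}(\mathrm{LB}_{IJ})\leq F(x,y)\quad\text{whenever } x-y\in\overline{C_{IJ}}.\tag{4}$$

A feasible solution with $r_K^ts_K=0$ has $\sigma=\max\{Ax,Ay\}-b$, and its value is exactly $F(x,y)$. This is always the case when $K=\emptyset$.

**Lemma 6.** *Let $(I,J)$ be a separable subpartition. Then $(\mathrm{LB}_{IJ})$ has an optimal solution. For fixed $m$, a number of operations polynomial in $n$ suffices to find one, and to determine which signs a given $A_k$ takes on $C_{IJ}$.*

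**Proof.** By scaling, a system $Gz>0$ is solvable if and only if $Gz\geq(1,\dots,1)^t$ is. So Lemma 5, with $f=0$, performs the sign tests in any fixed dimension.

To solve $(\mathrm{LB}_{IJ})$, consider on $\mathbb{R}^{2m+1}$ the $3n+1$ nonzero forms

$$\tau,\qquad A_i(x-y),\qquad A_ix-b_i\tau,\qquad A_iy-b_i\tau .$$

Cut $\{\tau>0\}$ by these forms until no further cut is possible. By Corollary 3, this takes polynomially many sign tests. By (1), the sections of the closed leaves at $\tau=1$ are polyhedra covering $\mathbb{R}^{2m}$. On each of them, every maximum in (3) is attained by a fixed term, so $\sigma$ is an affine function of $(x,y)$. Apply Lemma 5 to each polyhedron, with the constraints $x-y\in\overline{C_{IJ}}$ added, and keep the best result. At least one of these problems is feasible, since $x=y$ is allowed. □

## 4. The enumerative method for (HF)

Interchanging $x$ and $y$ preserves $F$ and turns $(I,J)$ into its mirror image $(J,I)$. The first branching of $(\emptyset,\emptyset)$, say on index $1$, produces the mirror images $(\{1\},\emptyset)$ and $(\emptyset,\{1\})$. Identifying mirror images, which is the convention of [3, Section 2.1], thus amounts to starting at $(\{1\},\emptyset)$. Both starting nodes are treated below.

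### 4.1. The algorithm

The method of [3, Sections 4.1–4.5] reads as follows in the present notation. To *fix* an index $k\in K$ that does not cut $C_{IJ}$ means to move it into $I$ or $J$, according to whether $A_k$ is positive or negative on $C_{IJ}$. This leaves the cone unchanged. Whenever UB decreases, the corresponding pair $(x,y)$ is stored.

(0) Put the starting node in a list $\mathscr L$, and set $\mathrm{UB}\leftarrow\infty$.

(1) If $\mathscr L$ is empty, return the stored pair. Otherwise remove any node $(I,J)$ from $\mathscr L$.

(2) (Optional) Fix the indices of $K$ that do not cut $C_{IJ}$.

(3) Solve $(\mathrm{LB}_{IJ})$, and call its value LB. If the solution has $r_K^ts_K=0$, set $\mathrm{UB}\leftarrow\min\{\mathrm{UB},\mathrm{LB}\}$. If $\mathrm{LB}\geq\mathrm{UB}$, go to step (1).

(4) (Optional) Lower UB, if possible, by evaluating $F$ at pairs supplied by a heuristic.

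(5) Examine the indices of $K$ in any order, fixing those that do not cut $C_{IJ}$, until a cutting index $k$ is found. Add $(I\cup\{k\},J)$ and $(I,J\cup\{k\})$ to $\mathscr L$. If instead $K$ is exhausted, solve the new $(\mathrm{LB}_{IJ})$ and replace UB by its value if that is smaller. Go to step (1).

### 4.2. Correctness and complexity

**Theorem 7** (cf. [3, Proposition 7]). *For arbitrary data, and for any choices made in the steps above, the following hold.*

(a) *The method stops and returns a global minimizer of* (HF). *In particular, a minimizer exists.*

(b) *With mirror images identified, the number of nodes is at most*

$$2v_{m-1}(n)-1\ \leq\ 2v_m(n)-1,$$

*and the right-hand side is $\Theta(n^m)$ for fixed $m$. Started at $(\emptyset,\emptyset)$ with mirror images kept, the tree has at most $4v_{m-1}(n)-1$ nodes.*

(c) *For fixed $m$, the method can be carried out with a number of operations polynomial in $n$, on numbers of polynomial length if the data are rational. The cost of user-supplied selection rules and of the optional heuristic is not counted.*

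**Proof.** The cones $C_{IJ}$ of the nodes form a cutting tree, so the method stops. If the starting node is $(\{1\},\emptyset)$, the root is $H$ and Corollary 3 applies. Otherwise the corollary applies, up to sign and numbering, to each child of the root. This proves (b), since $v_m(n)$ is a polynomial of degree $m$ in $n$.

For (a), take any $(x,y)$. After interchanging $x$ and $y$ if necessary, $x-y$ lies in the closure of the root. By (1), it lies in $\overline{C_{IJ}}$ for some leaf. When that leaf is abandoned, in step (3) or in step (5), inequality (4) gives

$$\mathrm{UB}\leq\text{Optimal value}(\mathrm{LB}_{IJ})\leq F(x,y).$$

Now UB never increases, and when finite it is the value of $F$ at the stored pair. So the returned pair is a global minimizer.

For (c), each node needs $O(n)$ sign tests and at most two problems $(\mathrm{LB}_{IJ})$. The operation count follows from (b) and Lemma 6. Every candidate point comes from a system (2) of bounded order, whose coefficients are sums of at most $n$ products of two input entries or constants. Gaussian elimination, with free variables set to zero, therefore produces numbers of polynomial length. □

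**Remark 8.** For $n\geq3m$, the bound $2v_m(n)-1$ holds even when mirror images are kept. Indeed, $\binom{n-1}{i}\geq2\binom{n-1}{i-1}$ for $1\leq i\leq m$ in that range. Hence $v_{m-1}(n)\leq\binom{n-1}{m}$, that is, $2v_{m-1}(n)\leq v_m(n)$.

For small $n$ the identification cannot be dropped. If $n=m=1$, then $x=y=b_1-1$, $\sigma=0$ is an optimal solution of $(\mathrm{LB}_{\emptyset\emptyset})$ with $r=s=1$. Without step (4) the method then creates three nodes, whereas $2v_1(1)-1=1$.

## 5. Conclusion

The correctness, the node bound and the polynomiality in fixed dimension of the enumerative method have been derived from two observations. A segment joining the two sides of a hyperplane meets it, and this bounds the tree. A segment leaving a polyhedron makes a new constraint tight, and this solves the subproblems. The first observation does not involve the objective function, so the node bound applies equally to the $l_1$ version of the method in [3, Section 5].

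The appearance of $v_{m-1}$ in place of $v_m$ only reflects that the points $a_i$ lie in $\mathbb{R}^{m-1}$. The procedure of Lemma 6 has an operation count that is bounded independently of the lengths of the input numbers, but its exponent grows with $m$. It is meant for the proof, and an implementation should use a standard quadratic programming solver. Parts (a) and (b) of Theorem 7 hold for any exact solver.

## References

[1] Breiman L. Hinging hyperplanes for regression, classification, and function approximation. IEEE Transactions on Information Theory 1993;39(3):999–1013.

[2] Pucar P, Sjöberg J. On the hinge-finding algorithm for hinging hyperplanes. IEEE Transactions on Information Theory 1998;44(3):1310–8.

[3] Queiroz M, Humes Jr. C, Júdice J. On finding global optima for the hinge fitting problem. Computers & Operations Research 2004;31:101–22.

[4] Frank M, Wolfe P. An algorithm for quadratic programming. Naval Research Logistics Quarterly 1956;3:95–110.

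[5] Schläfli L. Theorie der vielfachen Kontinuität (1852). In: Gesammelte Mathematische Abhandlungen I. Basel: Birkhäuser, 1950. p. 209–12.

[6] Cover TM. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Transactions on Electronic Computers 1965;14:326–34.

[7] Harding EF. The number of partitions of a set of $n$ points in $k$ dimensions induced by hyperplanes. Proceedings of the Edinburgh Mathematical Society 1967;15:285–9.

[8] Kozlov MK, Tarasov SP, Khachiyan LG. Polynomial solvability of convex quadratic programming. Soviet Mathematics Doklady 1979;20:1108–11.

[9] Arora R, Basu A, Mianjy P, Mukherjee A. Understanding deep neural networks with rectified linear units. arXiv:1611.01491, 2016.

[10] Meng X, Gómez A, Mazumder R. Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584, 2026.

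[11] Bai T, Fomin F, Xu X. Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026, Section 4.1.

[12] Matoušek J. Lectures on discrete geometry. New York: Springer, 2002, Section 6.1.

[13] Gärtner B, Welzl E. Vapnik–Chervonenkis dimension and (pseudo-)hyperplane arrangements. Discrete & Computational Geometry 1994;12:399–432.

[14] Moran S. Shattering-extremal systems. arXiv:1211.2980, 2012.

[15] Pajor A. Sous-espaces $\ell_1^n$ des espaces de Banach. Paris: Hermann, 1985.

[16] Mendelson S, Vershynin R. Entropy and the combinatorial dimension. Inventiones Mathematicae 2003;152:37–55. arXiv:math/0203275.

[17] Zaslavsky T. A combinatorial analysis of topological dissections. Advances in Mathematics 1977;25:267–85.

[18] Waterman MS. A restricted least squares problem. Technometrics 1974;16(1):135–6.
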